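# Nearly Tight Bounds under Gap-ETH for the Utility-Privacy Tradeoff in Naive Bayes Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that personalizes its answers must decide which attributes to ask of its users. Krause and Horvitz cast this decision as maximizing the information gained about the user's intent, minus a privacy cost. They gave a constant-factor guarantee, together with a hardness result that relies on exponentially many intents. We study how the difficulty of the problem grows with the number of intents. Suppose there are $R$ requests with $K$ intents each, and the attributes are independent given the request and the intent. Let the cost be an additive sensitivity plus the maxprob identifiability of a population with independent attributes, each of bounded domain size. Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), we prove that coming within a certain additive constant of the optimum requires time $2^{\Omega(RK^2)}$, already for binary attributes and a single request. We also show that this exponent is right up to polylogarithmic factors. For every fixed additive error, a randomized algorithm approximates the entire tradeoff curve in time $2^{\tilde O(RK^2)}$ times a polynomial in the input size.

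## 1. Introduction

A search engine can often resolve an ambiguous query if it knows something about the searcher, such as their region or their past interests. Each such attribute also makes the searcher easier to identify. The number of attributes that a service could ask for is very large. By comparison, the number of pages that people are looking for when they issue one particular query may be small.

Krause and Horvitz (2010) measure the utility of a set of attributes by the reduction in entropy of the user's intent, and subtract a cost for sensitivity and identifiability. Under independence assumptions, their objective is submodular. Local search then achieves about a third of the optimum, subject to a nonnegativity condition. They also show that it is NP-hard to exceed the factor $1-1/e$. That proof uses a cost designed for the reduction, and it builds on instances of Krause and Guestrin (2005) in which the intent is a long vector of bits. It therefore says little about a service facing few intents. This case is central to their proposal of solving the tradeoff anew for each request, for which they name computation as an obstacle.

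We ask how much time is needed to come within a small additive error of the best tradeoff, when there are $R$ requests with $K$ intents each and the attributes are conditionally independent. A natural guess is $2^{\Theta(RK)}$. The usual source of hardness for information gain is maximum coverage, and a coverage problem with one element per intent can be solved by dynamic programming in that time.

Under Gap-ETH, this guess is wrong. The exponent counts *pairs* of intents, and it is $RK^2$ up to polylogarithmic factors. For the lower bound, we use noisy attributes to place a separate constraint on each of $\Omega(RK^2)$ pairs, so that two intents can be confused only when their constraint is violated. For the upper bound, we show that $\tilde O(RK^2)$ bits of advice about an optimal solution suffice to construct a nearly equivalent one, however many attributes there are. The algorithm handles additive costs, and also the maxprob cost of independent attributes of bounded domain size. For a single request with $n$ attributes, the two bounds place the limit of polynomial time at about $\sqrt{\log n}$ intents.

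Section 2 defines the problem and presents the lower bound. Section 3 develops three properties of the information gain, and Section 4 builds the algorithm on them. Section 5 reviews related work, Section 6 discusses the scope of the results, and Section 7 concludes. All proofs are in the Appendix.

## 2. Privacy-Aware Personalization with Few Intents

The model consists of a request $Q$ with $R$ values, an intent $X$ with $K\ge2$ values, and a set $\mathcal V$ of $n$ discrete attributes. The case $R=1$ is optimization for the current request. Larger $R$ corresponds to choosing one set of attributes in advance for several requests. We measure information in nats and write $L=1+\ln K$.

### 2.1 Utility of Attributes

We assume throughout that the attributes are independent given $(Q,X)$. The input lists the tables $P(q)$, $P(x\mid q)$ and $P(V_i=v\mid q,x)$. The utility of $\mathcal A\subseteq\mathcal V$ is
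$$U(\mathcal A)=H(X\mid Q)-H(X\mid Q,\mathcal A).$$
This function is nondecreasing, submodular and at most $L$. Averaging sampled posterior entropies estimates it to error $\varepsilon$, with failure probability $\delta$, from $O((L/\varepsilon)^2\log(1/\delta))$ samples (Krause & Guestrin, 2005). We write $U(\mathcal A\mid\mathcal B)=U(\mathcal A\cup\mathcal B)-U(\mathcal B)$.

### 2.2 Cost of Attributes

The *maxprob* cost is the probability that an adversary who sees $\mathcal A$ guesses the user correctly. Suppose a user is described by their attributes, and these are independent in the population. Krause and Horvitz show that maxprob then equals $\prod_{i\notin\mathcal A}\max_vP(V_i=v)$. Adding their sensitivity term gives a cost of the form
$$C(\mathcal A)=s(\mathcal A)+\beta\exp(w(\mathcal A)).$$
Here $s$ and $w$ are nonnegative additive functions, $w_i=-\ln\max_vP(V_i=v)$, and $\beta=\exp(-w(\mathcal V))$. We allow any $\beta\geq0$, so that $\beta=0$ gives a purely additive cost. Let $b\ge1$ be an upper bound on the $w_i$. For attributes with at most $d$ values we can take $b=1+\ln d$.

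The numbers $s_i,w_i,\beta$ are part of the input, and $|I|$ denotes the total input size. Note that the cost refers to the whole population, whereas the utility refers to those who issue the $R$ requests. We do not require marginal independence within the latter group. When the population has full support, the two descriptions come from one joint distribution if these requests are rare enough.

### 2.3 Hardness of Optimizing the Tradeoff

For a conversion factor $\lambda\ge0$, the goal is to maximize
$$F_\lambda(\mathcal A)=U(\mathcal A)-\lambda C(\mathcal A).\tag{2.1}$$
We call $\mathcal A$ *$\varepsilon$-optimal* if $F_\lambda(\mathcal A)\ge\max F_\lambda-\varepsilon$. Randomized algorithms must succeed with probability at least $2/3$.

We use the randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) in the following form. There are constants $\gamma,\delta_0\in(0,1)$ and $\Delta\ge3$ such that no randomized algorithm with running time $2^{\delta_0N}$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\gamma N$ clauses, even if each variable occurs at most $\Delta$ times. The bound on occurrences loses no generality, by the linear-size reduction of Papadimitriou and Yannakakis (1991).

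**Theorem 2.1.** *Assume Gap-ETH. There are constants $\varepsilon_0,\delta>0$ such that, for every $a$, no randomized algorithm finds an $\varepsilon_0$-optimal set in time $2^{\delta RK^2}|I|^a$. This holds for binary attributes, with either the maxprob cost alone or an additive cost alone. It remains true if $R$ is fixed to any value, or if $K$ is fixed to any even value that is large enough in terms of $a$.*

We now describe the hard instances. Take a formula as above, and integers $m,R$ with
$$4\Delta<m\le N,\qquad 22\Delta N\le Rm^2\le88\Delta N.\tag{2.2}$$
An *occurrence* is a clause together with one of its literals.

**Lemma 2.2.** *Under (2.2), one can efficiently assign each clause to one of $m$ rows, each variable to one of $m$ columns, and each occurrence to one of $R$ requests, so that no two occurrences have the same row, column and request.*

The intents are the $K=2m$ rows and columns, and $(Q,X)$ is uniform. Every attribute *belongs* to one intent and *marks* some occurrences.

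- A row has one attribute for each way of choosing one literal from each of its clauses. The attribute marks the chosen occurrences.
- A column has one attribute for each assignment to its variables. The attribute marks the occurrences that this assignment makes false.

An attribute belonging to $u$ equals 1 with certainty if $X=u$. It equals 1 with probability $1/(8m)$ if it marks an occurrence that has request $Q$ and lies where $u$ crosses $X$. In all other cases it equals 0. There are at most $K3^{mR}$ attributes.

A good solution takes about one attribute per intent. A row and a column can then be confused only if both of their attributes mark the same occurrence, that is, only if a clause relies on a false literal.

**Lemma 2.3.** *Let $\varepsilon_0=\gamma/(14080\Delta)$. If the formula is satisfiable, some set $\mathcal A$ of $K$ attributes has $H(X\mid Q,\mathcal A)=0$. If every assignment violates at least $\gamma N$ clauses, then every $\mathcal A$ satisfies*
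$$H(X\mid Q,\mathcal A)+\frac{|\mathcal A|-K}{K}\ \ge\ 5\varepsilon_0-\frac2K.$$

### 2.4 Hard Constraints on the Cost

A user may instead wish to solve
$$\max U(\mathcal A)\quad\text{subject to}\quad C(\mathcal A)\le C_{\max}.\tag{2.3}$$
The guarantees of Krause and Horvitz do not extend to this problem. Both of our bounds do, with some slack in the budget. In a uniform population the maxprob cost is $2^{|\mathcal A|-n}$, so the budget $2^{K-n}$ forces $|\mathcal A|\le K$. By Lemma 2.3, Theorem 2.1 therefore holds for (2.3), even if the budget may be exceeded by any factor smaller than 2.

## 3. Properties of the Information Gain

Fix a request. An attribute is then a channel $W$, with an output distribution $W_x$ for each intent $x$. A set of attributes is the product of its channels. For a nonnegative vector $\mu\in\mathbb R^K$, define
$$\Psi(\mu;W)=\min_\nu\sum_x\mu_x\,\mathrm{KL}(W_x\,\|\,\nu),$$
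where $\nu$ ranges over output distributions. If $\mu$ is a probability vector, the minimum is attained at $\nu=\mu W$, and $\Psi$ is the information gain under the prior $\mu$. By its definition, $\Psi$ is homogeneous and nondecreasing in $\mu$. We write $\mu|_{\mathcal N}$ for $\mu$ with the entries outside $\mathcal N$ set to zero.

Our first property says that $\tilde O(K)$ sampled posteriors determine, up to a small error, the value of *every* further observation.

**Lemma 3.1.** *Let $\pi^1,\dots,\pi^M$ be independent copies of a random probability vector $\pi\in\mathbb R^K$, where $M\ge KL$. Then, with the supremum over all channels with finitely many outputs,*
$$\mathbb E\sup_W\Big|\frac1M\sum_j\Psi(\pi^j;W)-\mathbb E\,\Psi(\pi;W)\Big|=O\Big(\ln M\cdot\sqrt{KL/M}\Big).$$

The second bounds the information lost by ignoring some intents.

**Lemma 3.2.** *Let $\pi$ be a probability vector, $\mathcal N$ a set of intents, and $d(x)=\mathrm{KL}(W_x\|\pi W)$. For independent $X,X'\sim\pi$,*
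$$\Psi(\pi;W)-\Psi(\pi|_{\mathcal N};W)\le\mathbb E\Big[d(X)\big(4\cdot\mathbf 1[X\notin\mathcal N]+2\cdot\mathbf 1[X'\notin\mathcal N]\big)\Big].$$

For the third, we measure how well attribute $i$ separates two intents by the squared Hellinger distance
$$h_i(x,y)=1-\sum_v\sqrt{W_{i,x}(v)\,W_{i,y}(v)},$$
and set $h_{\mathcal T}=\sum_{i\in\mathcal T}h_i$. Intents that remain plausible after observing most of $\mathcal T$ are close in this sense.

**Lemma 3.3.** *Let $\mathcal B$ and $\mathcal T$ be disjoint. Observe all of $\mathcal B$, and observe each attribute of $\mathcal T$ independently with probability at least $1/2$. Let $\pi$ be the posterior, and draw $X,Y$ independently from $\pi$. Then $h_{\mathcal T}(X,Y)$ and $\ln(1/\pi_X)$ have fourth moments $O(L^4)$.*

## 4. Optimization Algorithms

### 4.1 Additive Costs

We first maximize $F=U-c$, where $c$ is nonnegative and additive. For $0<\varepsilon\le1/2$, set
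$$\theta=\frac\varepsilon L,\quad\tau=\theta^{10},\quad p=\theta\tau^2,\quad\sigma=6\sqrt{\tau L},\quad\kappa=\frac{\tau^2}K,\quad M=\Big\lceil\frac K{\tau^7}\Big\rceil,\quad J=\Big\lceil\frac{R^2K^4}\tau\Big\rceil.$$
Note that $\sigma<1$. We modify the model so that each attribute is replaced by a blank with probability $\theta$, independently of everything else. By submodularity, this multiplies each utility by a factor between $1-\theta$ and 1, and so changes it by at most $\varepsilon$. Algorithm 1 and its analysis refer to the modified model. Let $\mathcal A^*$ be an optimal set in it.

The algorithm goes through the attributes in small random batches. In each batch it selects a replacement for the unknown members of $\mathcal A^*$. To do so it reads *advice*, which we will eventually guess. Call $e=(q,x,y)$ a *pair*, and write $h_i(e)$ for $h_i(x,y)$ under request $q$. The advice for one batch has two parts:

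1. For each request $q$ and each $j\le M$, an intent $y^{qj}$ and a vector $\mu^{qj}\in\mathbb R^K$. Every entry of the vector is zero or a power of $1-\tau$ in $[\kappa/2,1]$.
2. For each pair $e$, a label in $\{0,1,\dots,J,\infty\}$.

The vectors describe what is known about the intent from outside the batch. The labels keep the selected attributes from duplicating one another. Label 0 says that the selection should barely separate the pair. A label in $[J]=\{1,\dots,J\}$ reserves the pair for one attribute. Label $\infty$ says that the pair is ignored. For fixed $\varepsilon$, each part takes $\tilde O(RK^2)$ bits.

Given a batch whose attributes have colors in $[J]$, we interpret the advice as follows. An attribute $i$ is *large* if $h_i(e)>\tau$ for some pair $e$ with label in $[J]$. Large attributes of the same color form a *class*, and each other attribute forms a class by itself. An attribute is *exempt* at $e$ if it is large and its color is the label of $e$. Let $\mathcal N_i(q,y)$ be the set of $x$ such that $(q,x,y)$ has label 0 or $i$ is exempt at $(q,x,y)$. The score of $i$ is
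$$g_i=\sum_qP(q)\,\frac1M\sum_j\Psi\big(\mu^{qj}|_{\mathcal N_i(q,y^{qj})};W_i^q\big).$$
We solve the linear program
$$\max_{z\ge0}\ \sum_iz_i\big((1-\sigma)g_i-c_i\big)\tag{4.1}$$
subject to these constraints:

- The $z_i$ in each class sum to at most 1.
- For each pair $e$ with finite label, $\sum z_ih_i(e)\le2\tau$, where the sum is over attributes not exempt at $e$.
- If $h_i(e)>2\tau$ for some pair $e$ with finite label at which $i$ is not exempt, then $z_i=0$.

---

**Input:** the model, additive costs $c$, and accuracy $\varepsilon$.
**Output:** a set $\mathcal B$ of attributes.

1. Set $\mathcal B\leftarrow\emptyset$. Estimate all gains $U(\{i\}\mid\mathcal B)$, $i\notin\mathcal B$, to within $\varepsilon/n$. While some estimate is at least $c_i/\theta+\varepsilon/n$, add that attribute to $\mathcal B$ and estimate again.
2. Set $\mathcal P\leftarrow\mathcal V\setminus\mathcal B$. Repeat the following for $\lceil(2/p)\ln(1/\theta)\rceil$ rounds.
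   - Move each member of $\mathcal P$ into a new batch independently with probability $p$, and color the batch uniformly at random from $[J]$.
   - Read the advice and solve (4.1).
   - From each class independently, select at most one attribute, taking $i$ with probability $z_i$. Add the selected set $\mathcal D$ to $\mathcal B$.
3. Return $\mathcal B$.

**Algorithm 1:** Batch replacement with advice.

---

The constraints make the scores nearly additive, whatever the advice is.

**Lemma 4.1.** *For any advice and any feasible $z$, the selected set satisfies*
$$\mathbb E\sum_qP(q)\,\frac1M\sum_j\Psi(\mu^{qj};W^q_{\mathcal D})\ \ge\ (1-\sigma)\sum_iz_ig_i.$$

With suitable advice, a round loses much less than $p$, the fraction of the remaining attributes that it processes.

**Lemma 4.2.** *There is a randomized rule for producing the advice, depending on $\mathcal A^*$, under which each round decreases $F\big(\mathcal B\cup(\mathcal A^*\cap\mathcal P)\big)$ by at most $O(\tau^{5/2}L^3)$ in expectation.*

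Summing over the rounds and guessing the advice gives the following.

**Theorem 4.3.** *For conditionally independent attributes, a nonnegative additive cost, and $0<\varepsilon\le1/2$, a randomized algorithm finds an $\varepsilon$-optimal set in time*
$$2^{RK^2\log(RK)\,(L/\varepsilon)^{O(1)}}\,|I|^{O(1)}.$$

### 4.2 Computing the Tradeoff Curve

The maxprob cost is not additive. Moreover, varying $\lambda$ only finds points on the concave envelope of the tradeoff curve. We overcome both difficulties with two artificial requests. Their information gain acts as a penalty that holds $s(\mathcal A)$ and $w(\mathcal A)$ near prescribed values. Write $C_0(\mathcal A)=C(\mathcal A)-C(\emptyset)$.

**Theorem 4.4.** *For conditionally independent attributes, a cost as in Section 2.2, and $0<\varepsilon\le1/2$, a randomized algorithm with running time*
$$2^{RK^2\log(RK)\,(bL/\varepsilon)^{O(1)}}\,|I|^{O(1)}$$
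*outputs a list of sets with the following property. For every $\mathcal A\subseteq\mathcal V$, some listed $\mathcal B$ satisfies*
$$U(\mathcal B)\ge U(\mathcal A)-\varepsilon\qquad\text{and}\qquad C_0(\mathcal B)\le(1+\varepsilon)\,C_0(\mathcal A).$$
*Within the same time bound, one can find an $\varepsilon$-optimal set for (2.1) with any $\lambda\geq0$. One can also find a set of cost at most $(1+\varepsilon)C_{\max}$ whose utility is at least the optimum of (2.3) minus $\varepsilon$.*

No condition on the sign of $F_\lambda$ is needed. Theorems 2.1 and 4.4 together tell us when optimization for a single request takes polynomial time.

**Corollary 4.5.** *Consider $R=1$ and $n$ conditionally independent binary attributes, with additive and maxprob costs as in Section 2.2. Fix $\eta\in(0,1/2)$. For every fixed $\varepsilon$, an $\varepsilon$-optimal set can be found in randomized polynomial time on instances with $K\le(\log n)^{1/2-\eta}$. Under Gap-ETH, this is impossible for $\varepsilon=\varepsilon_0$ on instances with $K\le(\log n)^{1/2+\eta}$.*

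## 5. Related Work

### 5.1 Value of Information

The closest results are those of Krause and Guestrin (2005) and Krause and Horvitz (2010). The former show that $1-1/e$ is the optimal polynomial-time factor for budgeted information gain when the number of intents is unrestricted. Krause and Guestrin (2009) give exact algorithms for chain models. Heckerman, Horvitz, and Middleton (1993) use the central limit theorem to evaluate sets of tests for a binary hypothesis. We know of no published bounds that identify the dependence on the number of intents.

### 5.2 Submodular Utility and Cost

For nonnegative submodular objectives, the factor $1/3$ has been improved to $1/2$ (Buchbinder, Feldman, Naor, & Schwartz, 2015), which is optimal for value oracles (Feige, Mirrokni, & Vondrák, 2011). For additive costs, one can achieve essentially $(1-1/e)U(\mathcal A^*)-c(\mathcal A^*)$ (Sviridenko, Vondrák, & Ward, 2017; Harshaw, Feldman, Ward, & Karbasi, 2019). Vombatkere and Terzi (2026) approximate Pareto frontiers of submodular utility against cost. Srivastava and Teng (2026) treat supermodular budgets of bounded curvature. These methods run in polynomial time and apply to general submodular utilities, but their guarantees give up a constant factor in utility or in cost.

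### 5.3 Techniques

Packing a formula into about $\sqrt N$ groups that meet in pairs is the idea behind birthday repetition (Aaronson, Impagliazzo, & Moshkovitz, 2014). Agrawal, Lokshtanov, Saurabh, and Zehavi (2017) use harmonious colorings in a similar way to obtain a quadratic exponent for a graph problem. Our contribution to the lower bound is to express these pairwise checks as conditional entropy, with one intent per group.

The algorithm follows the pattern of exhaustive sampling for dense problems (Arora, Karger, & Karpinski, 1999), with the piecewise replacement argument of Goldreich, Goldwasser, and Ron (1998). Its classes come from color coding (Alon, Yuster, & Zwick, 1995). Lemma 3.1 uses standard empirical process tools, and is in the spirit of the sparsification results of Jambulapati, Lee, Liu, and Sidford (2024).

## 6. Discussion

Our bounds concern additive error. In the hard instances the utility can be as large as $\ln K$, while the gap is constant. The right exponent for a fixed *relative* error in (2.3) therefore remains open. The hard instances also have $F_\lambda(\mathcal V)<0$, as do those of Krause and Horvitz. We do not know whether the promise $F_\lambda(\mathcal V)\ge0$ permits a smaller exponent.

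Algorithm 1 serves to locate the complexity of the problem. Its exponent contains a high power of $L/\varepsilon$, which we have not tried to reduce, and it is not a practical replacement for local search. Its analysis also uses conditional independence itself, and does not extend to utilities that are merely submodular.

## 7. Conclusions

For conditionally independent attributes and the costs of Section 2.2 with bounded $b$, we showed that optimizing the utility-privacy tradeoff to a small constant additive error takes time $2^{\tilde\Theta(RK^2)}$, up to polynomial factors and assuming Gap-ETH. Each pair of intents can carry its own constraint, so the problem is harder than coverage. A polylogarithmic number of bits per pair also suffices to describe how to build a near-optimal solution, so the lower bound cannot be substantially raised.

## Appendix A. Proofs

We use the following standard facts, where $h$ is the squared Hellinger distance defined in Section 3.

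- **(F1)** The affinity $1-h$ is multiplicative over product distributions, so $h$ is subadditive. Also, $h$ is convex in each argument, and total variation distance is at most $\sqrt{2h}$.
- **(F2)** If $\nu\le t\nu'$ pointwise, then $\mathrm{KL}(\nu\|\nu')\le2(2+\ln t)\,h(\nu,\nu')$ (Birgé & Massart, 1998).
- **(F3)** If any two rows of a channel $W$ are within total variation distance $\rho$, then $\mathrm{KL}(\pi W\|\pi'W)\le\rho\,\mathrm{KL}(\pi\|\pi')$ (Cohen et al., 1993). Let $V'$ be the output of such a channel on input $X$, and let $V$ be independent of $V'$ given $X$. It follows that $I(X;V\mid V')=I(X;V)-I(V;V')\ge(1-\rho)I(X;V)$.
- **(F4)** For a class of functions $f$, the expected supremum of the deviation between sample mean and mean is at most twice the Rademacher average $\mathbb E\sup_f|\frac1M\sum_j\xi_jf(\pi^j)|$, where the $\xi_j$ are independent random signs. Composing the class with a $\Lambda$-Lipschitz function that vanishes at 0 multiplies this average by at most $2\Lambda$ (Ledoux & Talagrand, 1991).

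*Proof of Lemma 2.2.* We may assume that there are at most $3N$ variables, that each occurs, and that none occurs twice in one clause. Let $g=\lceil6N/m\rceil\le7N/m$. Place the variables one at a time. Avoid columns that already hold $g$ variables, and columns holding a variable that shares a clause with the current one. This excludes at most $m/2+2\Delta<m$ columns.

Next place the clauses one at a time. Avoid any row that already has $R$ occurrences in one of the clause's columns. A column has at most $g\Delta$ occurrences, so this excludes at most $3g\Delta/R\le21\Delta N/(mR)<m$ rows. Each cell ends up with at most $R$ occurrences, and we give them distinct requests. $\square$

*Proof of Lemma 2.3.* Given one attribute for each intent, call an occurrence a *conflict* if both its row attribute and its column attribute mark it.

If the formula is satisfiable, let the columns follow a satisfying assignment and let the rows choose true literals. There are no conflicts. Suppose that, for some request, an outcome is possible under two intents $u\ne u'$. The attributes of both $u$ and $u'$ equal 1 in this outcome. Each can therefore equal 1 under the other's intent, which requires a conflict. Hence $Q$ and $\mathcal A$ determine $X$.

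Now suppose that every assignment violates at least $\gamma N$ clauses. If $|\mathcal A|>2K$, the claimed inequality is immediate, so assume $|\mathcal A|\le4m$. Let $z$ be the number of intents with no attribute in $\mathcal A$, and write $|\mathcal A|=K-z+k$. Call an intent *regular* if it has exactly one attribute in $\mathcal A$. At most $z+k$ intents are not regular.

Give each irregular intent one arbitrary attribute. The columns now define an assignment, and each violated clause yields a conflict. A row or column contains at most $mR$ occurrences. So at least $\gamma N-mR(z+k)$ conflicts lie between regular intents.

For a fixed request, the conditional entropy is a sum over outcomes. An outcome with joint probabilities $\mu_x$ contributes $\sum_x\mu_x\ln(\|\mu\|_1/\mu_x)$, which is nondecreasing in each $\mu_x$. Given $X=u$, any collection of attributes in $\mathcal A$ that do not belong to $u$ is all zero with probability at least $1-4m/(8m)=1/2$. We count two kinds of outcomes.

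- The all-zero outcome has joint probability at least $1/(2K)$ with each of $z$ intents. It contributes at least $z\ln z/(2K)$ for every request.
- For a conflict between regular intents, consider its request and the outcome in which only their two attributes equal 1. This outcome has joint probability at least $1/(16Km)$ with each of the two intents. It contributes at least $2\ln2/(16Km)\ge1/(16Km)$.

Distinct conflicts give distinct combinations of request and outcome. Averaging over requests,
$$H(X\mid Q,\mathcal A)+\frac{k-z}K\ \ge\ \frac{\gamma N}{32Rm^2}+\frac1K\Big(\frac{z\ln z}2-\frac{17z}{16}+\frac{15k}{16}\Big).$$
The first term on the right is at least $5\varepsilon_0$ by (2.2). The expression in parentheses is at least $-\frac12\exp(9/8)>-2$. $\square$

*Proof of Theorem 2.1.* If $R$ is fixed, take $m=\lceil\sqrt{22\Delta N/R}\rceil$. If $K=2m$ is fixed, take $R=\lceil22\Delta N/m^2\rceil$. In both cases (2.2) holds for large $N$, and we may assume $K\ge3/\varepsilon_0$.

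For the maxprob version, let the population be uniform on $\{0,1\}^n$, and set $s=0$ and $\lambda=2^{n-K}/K$. Maximizing $F_\lambda$ amounts to minimizing the loss $H(X\mid Q,\mathcal A)+2^{|\mathcal A|-K}/K$. For the additive version, set $\beta=0$, $\lambda=1$ and $s_i=1/K$. This amounts to minimizing the loss $H(X\mid Q,\mathcal A)+(|\mathcal A|-K)/K$.

Apply Lemma 2.3, using $2^t\ge t$. If the formula is satisfiable, an $\varepsilon_0$-optimal set has loss at most $\varepsilon_0+1/K\le2\varepsilon_0$. In the other case, every set has loss at least $4\varepsilon_0$. Estimating the loss of the returned set by sampling distinguishes the two cases.

The instance is built in time $2^{O(mR)}=2^{O(\Delta N/m)}$, and $RK^2\le352\Delta N$. For $a\geq1$, the total time is at most $2^{(352\Delta\delta+O(a\Delta/m))N}$. With $\delta=\delta_0/(704\Delta)$ and $m$ large in terms of $a$, this contradicts Gap-ETH. $\square$

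*Proof of Lemma 3.1.* Let $u_x=(\mathbb E\pi_x+1/K)/2$ and $\phi(t)=t\ln t$. For each possible output $v$, put $\omega_v=\sum_xu_xW_x(v)$ and $\ell_v(x)=W_x(v)/\omega_v$. Then $\sum_v\omega_v=1$ and
$$\Psi(\pi;W)=\sum_v\omega_v\big[\langle\pi,\phi(\ell_v)\rangle-\phi(\langle\pi,\ell_v\rangle)\big].$$
It suffices to bound the deviation of each term in brackets, uniformly over $\ell\ge0$ with $\langle u,\ell\rangle=1$. Such vectors have entries at most $2K$.

The variables $\xi_j\pi_x^j/u_x$ are centered and bounded by $2K$, with variance at most $\mathbb E\pi_x/u_x^2\le4K$. Bernstein's inequality and a union bound over $x$ give
$$\mathbb E\max_x\Big|\frac1M\sum_j\xi_j\pi^j_x/u_x\Big|=O\big(\sqrt{KL/M}\big).$$
Hence the linear functions $\pi\mapsto\langle\pi,f\rangle$ with $\langle u,|f|\rangle\le t$ have Rademacher average $O(t\sqrt{KL/M})$.

For the first term, $\langle u,|\phi(\ell)|\rangle\le1+\ln(2K)$. For the second, replace $\phi(t)$ by $t\ln\max(t,1/M)$. This changes it by at most $1/M$ and makes it $O(\ln M)$-Lipschitz on $[0,2K]$. Now apply (F4) to both terms. $\square$

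*Proof of Lemma 3.2.* Let $\alpha=\pi(\mathcal N)$ and $\bar\alpha=1-\alpha$. The right side equals $4\sum_{x\notin\mathcal N}\pi_xd(x)+2\bar\alpha\Psi(\pi;W)$. The claim is thus clear if $\bar\alpha=0$ or $\bar\alpha\ge1/2$.

Otherwise, let $\nu=\pi W$, and let $\nu_1$ and $\nu_0$ be the output distributions given $X\in\mathcal N$ and $X\notin\mathcal N$. Then
$$\Psi(\pi;W)-\Psi(\pi|_{\mathcal N};W)=\sum_{x\notin\mathcal N}\pi_xd(x)+\alpha\,\mathrm{KL}(\nu_1\|\nu).$$
By convexity, $\bar\alpha\,\mathrm{KL}(\nu_0\|\nu)\le\sum_{x\notin\mathcal N}\pi_xd(x)$. It remains to show that $\alpha\,\mathrm{KL}(\nu_1\|\nu)\le3\bar\alpha\,\mathrm{KL}(\nu_0\|\nu)$.

At each output write $\nu_0=(1+t)\nu$. Then $\nu_1=(1-\bar\alpha t/\alpha)\nu$ and $|\bar\alpha t/\alpha|\le1$. The function $f(t)=(1+t)\ln(1+t)-t$ satisfies $\frac13\min(t^2,|t|)\le f(t)\le t^2$ for $t\ge-1$. Therefore
$$\alpha f(-\bar\alpha t/\alpha)\le\bar\alpha^2t^2/\alpha\le\bar\alpha\min(t^2,|t|)\le3\bar\alpha f(t).$$
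Summing against $\nu$ completes the proof. $\square$

*Proof of Lemma 3.3.* Let $Z$ be the observation. An attribute observed with probability $\alpha$ has affinity $1-\alpha h_i$. By (F1),
$$\Pr[X=x,Y=y]=\sum_z\frac{P(x,z)P(y,z)}{P(z)}\le\sum_z\sqrt{P(x,z)P(y,z)}\le\sqrt{P(x)P(y)}\,\exp\big(-h_{\mathcal T}(x,y)/2\big).$$
Since $\sum_{x,y}\sqrt{P(x)P(y)}\le K$, we get $\Pr[h_{\mathcal T}(X,Y)\ge t]\le K\exp(-t/2)$. Also $\Pr[\pi_X\le\exp(-t)]\le K\exp(-t)$. Integrating these tail bounds gives the claim. $\square$

*Proof of Lemma 4.1.* Fix $q$ and $j$, and abbreviate $\mu=\mu^{qj}$, $y=y^{qj}$ and $\mathcal N_i=\mathcal N_i(q,y)$. Let $\mathcal D_i$ consist of the selected attributes outside the class of $i$. Put $m_i=\max_{x\in\mathcal N_i}h_{\mathcal D_i}(x,y)$, or zero if $\mathcal N_i$ is empty.

Order the attributes. By the chain rule, $\Psi(\mu;W_{\mathcal D})$ is the sum over $i\in\mathcal D$ of
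$$\sum_v\Psi\big((\mu_xW'_x(v))_x;W_i\big),$$
where $W'$ is the channel of the earlier members of $\mathcal D$. This expression is nondecreasing in $\mu$, so restricting $\mu$ to $\mathcal N_i$ can only lower it. The earlier members lie in $\mathcal D_i$. By (F1) and the triangle inequality through $y$, the rows of $W'$ indexed by $\mathcal N_i$ are within total variation distance $2\sqrt{2m_i}$ of each other. So (F3) gives
$$\Psi(\mu;W_{\mathcal D})\ge\sum_{i\in\mathcal D}\big(1-2\sqrt{2m_i}\big)\,\Psi(\mu|_{\mathcal N_i};W_i).$$

For $x\in\mathcal N_i$, the pair $(q,x,y)$ has a finite label, and no attribute outside the class of $i$ is exempt there. By the constraints, $h_{\mathcal D_i}(x,y)/(2\tau)$ is a sum of independent variables in $[0,1]$, one per class, with total mean at most 1. Since $\exp(t)\le1+2t$ on $[0,1]$, its exponential has mean at most $\exp(2)$. Summing over $x$ and applying Jensen's inequality,
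$$\mathbb E\,m_i\le2\tau(\ln K+2)\le4\tau L.$$
Thus $\mathbb E\,2\sqrt{2m_i}\le\sigma$. Finally, $m_i$ is independent of the event $i\in\mathcal D$, which has probability $z_i$. Take expectations and average over $q$ and $j$. $\square$

*Proof of Lemma 4.2.* Condition on the state at the start of the round. Let $\mathcal T=\mathcal A^*\cap\mathcal P$, let $\mathcal S$ be the part of $\mathcal T$ that enters the batch, and let $\mathcal O=\mathcal B\cup(\mathcal T\setminus\mathcal S)$. The batch is disjoint from $\mathcal O$, so the quantity in the lemma changes by
$$\big[U(\mathcal D\mid\mathcal O)-c(\mathcal D)\big]-\big[U(\mathcal S\mid\mathcal O)-c(\mathcal S)\big].\tag{A.1}$$

*The advice.* For each $q$ and $j$ independently, sample the values of $\mathcal O$ under request $q$. Let $\pi^{qj}$ be the posterior, and draw $y^{qj}$ from it. Obtain $\mu^{qj}$ by setting the entries below $\kappa$ to zero and rounding the others down to powers of $1-\tau$.

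Give a pair $e$ the label 0 if $h_{\mathcal S}(e)\le2\tau$. Otherwise, if some $i\in\mathcal S$ has $h_{\mathcal S\setminus\{i\}}(e)\le\tau$, say that $i$ *owns* $e$, and label $e$ with the color of $i$. The owner is unique and has $h_i(e)>\tau$. Give all remaining pairs the label $\infty$.

*The value of the program.* The large members of $\mathcal S$ are exactly the owners, since any other member has $h_i(e)\le\tau$ on every owned pair. There are at most $RK^2$ owners. Given the batch and the samples, their colors are distinct with probability at least $1-\tau$. In that case the indicator vector of $\mathcal S$ is feasible for (4.1). The zero vector is always feasible.

For $i\in\mathcal S$ and a sample $(\pi,y)$ under request $q$, define
$$\mathcal N_i^-=\{x:\ \pi_x\ge\kappa\ \text{ and }\ h_{\mathcal S\setminus\{i\}}(x,y)\le\tau\}.$$
For $x$ in this set, the pair $(q,x,y)$ has label 0 or is owned by $i$. So $\mathcal N_i^-\subseteq\mathcal N_i(q,y)$. Define $g_i^-$ like $g_i$, but with $\pi^{qj}|_{\mathcal N_i^-}$ as the first argument of $\Psi$. Then $g_i\ge(1-\tau)g_i^-$, and $g_i^-$ does not depend on the colors. The expected value of the program is therefore at least
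$$(1-\tau)^2(1-\sigma)\,\Gamma^--\mathbb E\,c(\mathcal S),\qquad\text{where }\ \Gamma^-=\mathbb E\sum_{i\in\mathcal S}g_i^-.$$

Given $\mathcal S$, apply Lemma 3.1 to each request. Our choice of $M$ makes the error $O(\tau^3)$. The bound is uniform over channels, so it applies to $W_{\mathcal D}^q$ even though $\mathcal D$ depends on the samples. Combining it with $\mu^{qj}\le\pi^{qj}$ and Lemma 4.1,
$$\mathbb E\big[U(\mathcal D\mid\mathcal O)-c(\mathcal D)\big]\ge(1-\tau)^2(1-\sigma)\,\Gamma^--\mathbb E\,c(\mathcal S)-O(\tau^3).\tag{A.2}$$
By submodularity, $\mathbb E\,U(\mathcal S\mid\mathcal O)\le\Gamma$, where $\Gamma=\mathbb E\sum_{i\in\mathcal S}U(\{i\}\mid\mathcal O)$. We claim that
$$\Gamma=O(\tau^2L^2)\qquad\text{and}\qquad0\le\Gamma-\Gamma^-=O(\tau^3L^3).\tag{A.3}$$
Given the claim, (A.2) shows that the expectation of (A.1) is at least
$$-(2\tau+\sigma)\Gamma-(\Gamma-\Gamma^-)-O(\tau^3)\ge-O(\tau^{5/2}L^3).$$

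*Proof of (A.3).* It suffices to treat one request and one sample. Let $Z$ record the values of $\mathcal B\cup\mathcal T$, with the members of $\mathcal S$ shown as blanks. In $Z$, these cannot be told apart from the blanks that occur with probability $\theta$. Neither kind depends on the intent, so the sampled posterior $\pi$ is the posterior given $Z$. Given $Z$, each blank member of $\mathcal T$ lies in $\mathcal S$ independently with probability
$$\frac p{p+(1-p)\theta}\le\frac p\theta=\tau^2.$$

Given $Z$, draw $X,X',Y$ from $\pi$, independently of each other and of $\mathcal S$. Here $Y$ plays the role of $y^{qj}$. Put $d_i=\mathrm{KL}(W_{i,X}\|\pi W_i)$ and $d=\sum_{i\in\mathcal T}d_i$. Since $W_{i,X}\le\pi W_i/\pi_X$, fact (F2) and the convexity of $h$ give
$$d\le2\big(2+\ln(1/\pi_X)\big)\,\mathbb E\big[h_{\mathcal T}(X,X')\mid Z,X\big].$$
Lemma 3.3 and the Cauchy–Schwarz inequality yield $\sqrt{\mathbb E\,d^2}=O(L^2)$. Hence
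$$\Gamma=\mathbb E\sum_{i\in\mathcal S}d_i\le\tau^2\,\mathbb E\,d=O(\tau^2L^2).$$

Let $X^\circ$ be either $X$ or $X'$. By the independence of the memberships in $\mathcal S$ and Markov's inequality,
$$\Pr\big[i\in\mathcal S,\ X^\circ\notin\mathcal N_i^-\ \big|\ Z,X,X',Y\big]\le\tau^2\Big(\mathbf 1[\pi_{X^\circ}<\kappa]+\frac{\tau^2h_{\mathcal T}(X^\circ,Y)}\tau\Big).$$
The indicator has mean at most $K\kappa=\tau^2$. By Lemma 3.3, the expression in parentheses thus has second moment $O(\tau^2L^2)$. Now apply Lemma 3.2 to each $i\in\mathcal S$, sum over $i$, and use the Cauchy–Schwarz inequality. This gives
$$\Gamma-\Gamma^-\le6\tau^2\sqrt{\mathbb E\,d^2}\cdot O(\tau L)=O(\tau^3L^3).$$
The inequality $\Gamma^-\le\Gamma$ follows from the monotonicity of $\Psi$. $\square$

*Proof of Theorem 4.3.* With polynomially many samples, all estimates in step 1 are accurate with probability at least $1/2$. Condition on this event. Each attribute added in that step gains at least $c_i/\theta$, so the step costs at most $\theta L=\varepsilon$. Afterwards $F(\mathcal B\cup\mathcal A^*)\ge F(\mathcal A^*)-\varepsilon$, and every remaining attribute satisfies
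$$U(\{i\}\mid\mathcal B)\le c_i/\theta+2\varepsilon/n.$$
By submodularity, the latter bound persists as $\mathcal B$ grows.

Use the advice of Lemma 4.2. The expected loss over all rounds is
$$O\big(p^{-1}\ln(1/\theta)\,\tau^{5/2}L^3\big)=O\big(\theta^4L^3\ln(1/\theta)\big)=O(\varepsilon).$$
Let $\mathcal T=\mathcal A^*\cap\mathcal P$ at the end. Since $F(\mathcal A^*)\ge0$, we have $c(\mathcal A^*)\le L$. Each attribute survives all rounds with probability at most $\theta^2$, so $\mathbb E\,c(\mathcal T)\le\theta^2L$. Consequently $\mathbb E\,U(\mathcal T\mid\mathcal B)\le3\varepsilon$, and $\mathbb E\,F(\mathcal B)\ge F(\mathcal A^*)-O(\varepsilon)$. By Markov's inequality, $\mathcal B$ is $O(\varepsilon)$-optimal with probability at least $1/2$. It is then also $O(\varepsilon)$-optimal in the original model.

In one round, the labels take $O(RK^2\log J)$ bits and the samples take $O(RMK\log(L/\tau))$ bits. All of the advice thus fits in a fixed length $D=RK^2\log(RK)(L/\varepsilon)^{O(1)}$. Replace it by uniformly random bits, selecting nothing in a round whose advice is malformed. Every execution now has at least $2^{-D}$ times its former probability. Run the algorithm $O(2^D)$ times, estimate the value of each output to within $\varepsilon$, and return the best. Rescaling $\varepsilon$ gives the theorem.

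Exact roots and logarithms are not needed. The proofs remain valid if each $h_i(e)$ is replaced by a rational upper bound within $1/n$, which adds at most 1 to $h_{\mathcal T}$. Likewise, the objective coefficients in (4.1) need only be accurate to $\tau^3/n$. $\square$

*Proof of Theorem 4.4.* Let $k=\lceil L/\varepsilon\rceil$, $\alpha=\varepsilon/(8kb)$, $\zeta=\alpha\varepsilon/(9L)$ and $\Lambda=36L/\alpha^2$.

Enumerate targets $\bar s$ among 0 and the numbers $s_i(1+\zeta)^j$ with $0\le j\le\lceil\log_{1+\zeta}n\rceil$. Enumerate targets $\bar w$ in the same way. For every $\mathcal A$, some pair of targets satisfies $s(\mathcal A)\le\bar s\le(1+\zeta)s(\mathcal A)$ and $w(\mathcal A)\le\bar w\le(1+\zeta)w(\mathcal A)$. If a target is zero, delete the attributes with positive weight of that kind, and omit the corresponding term below. Define
$$\Pi(\mathcal B)=\Lambda f\big(s(\mathcal B)/\bar s\big)+\Lambda f\big(w(\mathcal B)/\bar w\big),\qquad f(t)=\exp(1-t)+t-2.$$

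We first show that Theorem 4.3 applies to $U-\Pi$. Add a request with two equally likely intents, under which attribute $i$ reveals the intent with probability $1-\exp(-s_i/\bar s)$ and is otherwise blank. Its information gain is $(1-\exp(-s(\mathcal B)/\bar s))\ln2$. Add a similar request for $w$. Give each new request weight $\Lambda\exp(1)/\ln2$, keep the original weights, and normalize. Up to an additive constant and a scale factor $O(\Lambda)$, the function $U-\Pi$ is the utility of this model minus a nonnegative additive cost. So we can maximize it to within $\varepsilon$ in the stated time. Repetition makes this succeed for all pairs of targets at once.

Fix $\mathcal A$, and let $\mathcal B$ be the output for its targets. The function $f$ is nonnegative, is at most $(1-t)^2$ on $[0,1]$, and is at least $\alpha^2/12$ for $t\ge1+\alpha/2$. Hence $\Pi(\mathcal A)\le2\Lambda\zeta^2\le\varepsilon$, and
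$$U(\mathcal B)-\Pi(\mathcal B)\ge U(\mathcal A)-2\varepsilon.$$
In particular $\Pi(\mathcal B)\le L+1<\Lambda\alpha^2/12$. As $(1+\alpha/2)(1+\zeta)\le1+\alpha$, we obtain
$$U(\mathcal B)\ge U(\mathcal A)-2\varepsilon,\qquad s(\mathcal B)\le(1+\alpha)s(\mathcal A),\qquad w(\mathcal B)\le(1+\alpha)w(\mathcal A).$$

Split $\mathcal B$ into $k$ parts by placing each attribute in turn in the part of least $w$-weight. Each part has weight at least $w(\mathcal B)/k-b$. Put $\mathcal B$ on the list, along with the $k$ sets obtained by deleting one part. There are three cases.

- If $w(\mathcal B)\le w(\mathcal A)$, then $\mathcal B$ meets the cost bound.
- If $t=w(\mathcal A)\le2kb$, then $\mathcal B$ again meets it, because
$$\exp((1+\alpha)t)-1\le(1+\alpha)\exp(\alpha t)(\exp(t)-1)\le(1+\varepsilon)(\exp(t)-1).$$
- Otherwise $w(\mathcal B)>2kb$, so every part has weight at least $w(\mathcal B)/(2k)\ge\alpha w(\mathcal B)$. Deleting any part brings the weight down to at most $w(\mathcal A)$. By submodularity, the $k$ resulting losses in utility sum to at most $L$, so one of them is at most $\varepsilon$.

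Rescaling $\varepsilon$ gives the required list.

For (2.1), an optimal set has $\lambda C_0(\mathcal A^*)\le L$, by comparison with the empty set. The list built with accuracy $\varepsilon/(4L)$ therefore contains an $(\varepsilon/2)$-optimal set, and sampling identifies an $\varepsilon$-optimal one. For (2.3), build the list with accuracy $\varepsilon/2$. Among its members of cost at most $(1+\varepsilon)C_{\max}$, return the one of highest estimated utility. $\square$

*Proof of Corollary 4.5.* If $K\le(\log n)^{1/2-\eta}$, the exponent in Theorem 4.4 is $o(\log n)$. For the lower bound, take the instances of Section 2.3 with $R=1$, which have $2^{O(K)}$ attributes. Add conditionally independent copies of attributes until $\log_2n=\lceil K^{1/(1/2+\eta)}\rceil$. The proof of Lemma 2.3 is unaffected by the copies. Polynomial time on these instances is $2^{o(K^2)}=2^{o(N)}$, which contradicts Gap-ETH as in the proof of Theorem 2.1. $\square$
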